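# What Bargaining Power Buys in Auxiliary Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

AuxiNash lets tasks of unequal bargaining power negotiate each update, and tunes these powers to favor a main task. Its known guarantees concern Pareto stationarity and do not say which point is reached. We ask what the powers determine about the trained model. For strongly convex losses with condition number $\kappa$, we show that the successive negotiations solve the bargaining problem over the *final* losses, up to a factor that tends to $1+\sqrt\kappa$ for small steps. This constant is sharp and independent of the dimension and the number of tasks. We deduce that every time-varying preference is matched by a fixed one within a factor $O(\sqrt\kappa)$, and we show that a single switch can attain this gap. In contrast, the powers need not say anything about the position on the Pareto front. For quadratic losses with Hessians arbitrarily close to the identity, the map from preferences to Pareto points can approximate any continuous map, and tuning a fixed preference is NP-hard.

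## 1. Introduction

In auxiliary learning, several tasks are trained together for the benefit of one of them. Shamsian et al. (2023) express this asymmetry through a preference vector $p$, whose entries are the bargaining powers of the tasks. Their method, AuxiNash, takes each update to be the generalized Nash bargaining solution of a game over descent directions. An outer loop adjusts $p$ during training.

The game concerns one step, but the user cares about the model at the end of training. The design relies on two beliefs about how these are related. (1) The preference steers the final model along the Pareto front, so that it is a sensible quantity to tune. (2) A preference that changes during training can do better than a fixed one. Shamsian et al. support the first belief with an experiment. Their evidence on the second is mixed, since in their NYUv2 ablation all three fixed preferences have a slightly better overall score than the learned one. To our knowledge, neither belief has been analyzed.

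The difficulty is that the disagreement point is reset after every step. A task with almost no power may improve as a side effect of the main task's progress. It then vetoes every direction that would take this improvement back. The outcome therefore depends on the whole trajectory.

We find that bargaining power gives a sharp guarantee on how much each task gains relative to the initial model. It can nevertheless have an arbitrary effect on the final trade-off between tasks.

**Contributions:** (1) We prove that the trained model is a $(1+\sqrt\kappa)$-approximate solution of the global bargaining problem, in the limit of small steps. For quadratic losses the constant is $1+\frac{\kappa+1}{2\sqrt\kappa}$, and both constants are sharp. (2) We show that the largest possible advantage of dynamic over fixed preferences is $\Theta(\sqrt\kappa)$. (3) We show that nearly isotropic quadratics can approximate every continuous map from preferences to Pareto points, including maps under which more power hurts. (4) We prove that tuning a fixed preference is NP-hard for such losses.

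## 2. Related Work

**Bargaining in Multi-task Learning.** Navon et al. (2022) introduced the symmetric game, Nash-MTL, and proved convergence to a Pareto optimal point for convex losses. Shamsian et al. (2023) proved subsequential convergence to a Pareto stationary point under varying preferences. Hu et al. (2026) and Zhao (2026) removed the linear independence assumption and obtained rates for a stationarity measure. These results do not compare the limit with other Pareto points. Gupta et al. (2025) showed that no method using only normalized gradients can always find the global Nash bargaining solution. The AuxiNash direction depends only on normalized gradients, and Theorem 4.1 shows how close it comes.

**Gradual Bargaining and Planning.** O'Neill et al. (2004) study bargaining in which each agreement becomes the next disagreement point, along a prescribed family of feasible sets. The closest precedent for Theorem 4.4 is the neutrality theorem for planning procedures (Champsaur, 1976; Cornet, 1983). It states that constant surplus shares suffice to reach every individually rational Pareto optimum. We borrow the idea of finding the shares by a fixed-point argument. In those procedures an agent with no share gains nothing. This fails for AuxiNash, and so does exact neutrality (Section 6).

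**Universality and Hardness.** Theorem 5.1 is in the spirit of the theorem of Sonnenschein (1973), Mantel (1974) and Debreu (1974) that aggregate excess demand is essentially arbitrary, although the proof is unrelated. Our construction uses the standard representation of a polynomial as a sum over paths in a layered graph (Valiant, 1979). The hardness proof starts from the formula of Motzkin and Straus (1965) for the clique number.

## 3. Background

### 3.1 The Bargaining Update

Let $\ell_1,\dots,\ell_K:\mathbb R^d\to\mathbb R$ be the losses, where task 1 is the main task. Let $\Delta$ be the probability simplex in $\mathbb R^K$ and $\Delta^\circ$ its relative interior. A subscript $\lambda\in\Delta$ denotes a weighted average, as in $\ell_\lambda=\sum_i\lambda_i\ell_i$.

**Assumption 3.1.** Each $\ell_i$ is $m_i$-strongly convex and $L_i$-smooth, with $L_i/m_i\le\kappa$ and $L_i\le L$.

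A *Pareto point* is the minimizer of some $\ell_\lambda$. Every other point is strictly worse than it for at least one task.

Let $G$ have columns $g_i=\nabla\ell_i(\theta)$. If $\theta$ is not a Pareto point and $p\in\Delta^\circ$, then

$$G^\top G\alpha=p/\alpha \tag{1}$$

has a unique positive solution, namely the minimizer of $\frac12\|G\alpha\|^2-\sum_ip_i\log\alpha_i$ (Zhao, 2026, Theorem 3.2). The Jacobian $G^\top G+\operatorname{diag}(p_i/\alpha_i^2)$ is positive definite. By the implicit function theorem, $\alpha$ is therefore locally Lipschitz in $(p,G^\top G)$.

Write $v=G\alpha$ and $u_i=g_i^\top v$. Then $\alpha_iu_i=p_i$ and $\|v\|=1$. We study the iteration

$$\theta_{t+1}=\theta_t-\mu_tv_t,\qquad \mu_t=\frac\eta L\min_iu_{i,t},\qquad 0<\eta\le1, \tag{2}$$

which stays at a Pareto point if it reaches one. For $\eta=1$ and uniform $p$, this is Nash-MTL with the step size of Navon et al. (2022). Remark 4.3 treats the step size in the analysis of Shamsian et al. (2023).

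A *schedule* is a sequence of preferences $p^{(t)}\in\Delta^\circ$ with $\inf_{i,t}p_i^{(t)}>0$. We assume throughout that $\theta_0$ is not a Pareto point. The next lemma collects routine facts and is proved in Appendix A.1.

**Lemma 3.2.** *Under every schedule,*

$$\ell_i(\theta_t)-\ell_i(\theta_{t+1})\ge(1-\eta/2)\,\mu_tu_{i,t}\quad\text{for all } i, \tag{3}$$

*and $\theta_t$ converges to a Pareto point $\theta_\infty$. The limit $\theta_\infty(p)$ under a fixed preference is continuous in $p\in\Delta^\circ$.*

### 3.2 The Global Bargaining Game

Define the *gain* of task $i$ by $\Gamma_i(\theta)=\ell_i(\theta_0)-\ell_i(\theta)$. Let

$$\mathcal A=\{y:\Gamma_i(y)\ge0\text{ for all }i\}$$

be the set of models that harm no task. If the tasks bargained once, over the final model, the generalized Nash solution (Kalai, 1977) would be the maximizer $y^*$ of $\prod_i\Gamma_i^{p_i}$ on $\mathcal A$. It is characterized by proportional fairness (Kelly, 1997):

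$$\sum_ip_i\frac{\Gamma_i(y)}{\Gamma_i(y^*)}\le1\quad\text{for all }y\in\mathcal A.$$

## 4. From Local to Global Bargaining

We first show that the trained model satisfies this inequality with a larger constant. We then use the result to compare fixed and dynamic preferences.

### 4.1 A Guarantee for the Trained Model

Set $C_\kappa=1+\sqrt\kappa$ in general, and $C_\kappa=1+\frac{\kappa+1}{2\sqrt\kappa}$ if all the losses are quadratic.

**Theorem 4.1.** *Suppose that Assumption 3.1 holds and that the schedule satisfies $p_i^{(t)}\ge q_i\ge0$ for all $i$ and $t$. Then for every $y\in\mathcal A$,*

$$\sum_iq_i\frac{\Gamma_i(y)}{\Gamma_i(\theta_\infty)}\le\frac{C_\kappa}{1-\eta/2}. \tag{4}$$

For a fixed preference we take $q=p$. By the AM–GM inequality, the weighted Nash product of the trained model is then within a factor $C_\kappa/(1-\eta/2)$ of its maximum. Moreover, task $i$ receives at least a fraction $(1-\eta/2)p_i/C_\kappa$ of the largest gain it could obtain without harming another task.

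*Proof.* Translate so that $\theta_0=0$, and assume $y\ne0$. Consider the open set

$$\Omega=\{\theta:-\nabla\ell_i(\theta)^\top y>\Gamma_i(y)\text{ for all }i\}.$$

It contains $0$ by strict convexity. It contains no Pareto point, because $y$ is a strict common descent direction throughout $\Omega$. Hence the polygonal path through the iterates, with its limit appended, has a first point $z\neq0$ outside $\Omega$.

We first show that the exit cannot occur early. Some task $j$ satisfies $-\nabla\ell_j(z)^\top y=\Gamma_j(y)$. In terms of the Bregman divergence $D(a)=\ell_j(a)-\ell_j(z)-\nabla\ell_j(z)^\top(a-z)$, this says that $D(y)=D(0)$. Thus $m_j\|y-z\|^2\le L_j\|z\|^2$, which gives $z^\top(y-z)\le\sqrt\kappa\|z\|^2$.

If $\ell_j$ is quadratic with Hessian $H$, then $(y-z)^\top H(y-z)=z^\top Hz$. The Cauchy–Schwarz and Kantorovich inequalities give

$$z^\top(y-z)\le\sqrt{z^\top H^{-1}z\cdot z^\top Hz}\le\frac{\kappa+1}{2\sqrt\kappa}\|z\|^2.$$

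In both cases,

$$z^\top y\le C_\kappa\|z\|^2. \tag{5}$$

Next we count the gains made before the exit. Let $\bar\mu_t\le\mu_t$ be the length of the part of step $t$ that precedes $z$. The sums below run over $t<T$ with $\bar\mu_t>0$. Put $S_T=\sum\bar\mu_t$ and $z_T=-\sum\bar\mu_tv_t$, so that $S_T\ge\|z_T\|$ and $z_T\to z$. For these $t$ we have $\theta_t\in\Omega$, and hence

$$\sum_i\frac{q_i\Gamma_i(y)}{u_{i,t}}\le\sum_i\alpha_{i,t}\Gamma_i(y)\le-v_t^\top y. \tag{6}$$

By (3) and Cauchy–Schwarz,

$$\frac{1-\eta/2}{\Gamma_i(\theta_\infty)}\le\frac1{\sum\bar\mu_tu_{i,t}}\le\frac1{S_T^2}\sum\frac{\bar\mu_t}{u_{i,t}}.$$

Multiply by $q_i\Gamma_i(y)\ge0$, sum over $i$, and apply (6). For large $T$ this gives

$$(1-\eta/2)\sum_iq_i\frac{\Gamma_i(y)}{\Gamma_i(\theta_\infty)}\le\frac{z_T^\top y}{S_T^2}\le\frac{z_T^\top y}{\|z_T\|^2}.$$

Let $T\to\infty$ and use (5). ∎

**Proposition 4.2.** *For every $\kappa\ge1$ and $\eta\in(0,1]$, the left side of (4) can be arbitrarily close to $C_\kappa$ with two tasks and a fixed preference. This holds both for general and for quadratic losses.*

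The two examples are given in Section 6.

**Remark 4.3.** Shamsian et al. (2023) analyze the averaged step $\mu_t=\frac\eta{LK}\sum_iu_{i,t}$, with $\eta=1$. This step can make a gain negative. For the losses $\frac12(\theta-1)^2$ and $\frac12(\theta-5)^2$ with $L=1$, it moves from $0$ to $3$ and stops.

A version of (4) still holds. Let $\bar\ell$ and $\bar\Gamma$ be the mean loss and mean gain. By smoothness, an averaged step lowers $\bar\ell$ by at least $L\mu_t^2/(2\eta)$, so it lowers $\ell_i+\eta\bar\ell$ by at least $\mu_tu_{i,t}$. Hence all losses converge, and the iterates converge to a Pareto point as in Appendix A.1. The proof above then gives

$$\sum_i\frac{q_i\,\Gamma_i(y)}{\Gamma_i(\theta_\infty)+\eta\bar\Gamma(\theta_\infty)}\le C_\kappa .$$

### 4.2 Fixed and Dynamic Preferences

For uniform $p$, the bound that (4) gives on an individual task loses a factor $K$. A suitable preference removes this factor for all tasks at once.

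**Theorem 4.4.** *Suppose that Assumption 3.1 holds. For every $y\in\mathcal A$ and $C>C_\kappa/(1-\eta/2)$, there is a fixed $p\in\Delta^\circ$ such that*

$$\Gamma_i(\theta_\infty(p))\ge\Gamma_i(y)/C\quad\text{for all }i.$$

*In particular, $y$ may be the limit under any schedule.*

*Proof.* Let $\Delta_\tau=\{p\in\Delta:\min_ip_i\ge\tau\}$ for a small $\tau>0$, and let $\Pi$ be the Euclidean projection onto it. The ratios $r_i(p)=\Gamma_i(y)/\Gamma_i(\theta_\infty(p))$ are nonnegative, and they are continuous by Lemma 3.2. By Brouwer's theorem, some $p$ satisfies $p=\Pi(p+r(p))$. Equivalently, $\tilde p^\top r(p)\le p^\top r(p)$ for all $\tilde p\in\Delta_\tau$. Choosing $\tilde p_i=1-(K-1)\tau$ and applying (4), we get

$$(1-(K-1)\tau)\,r_i(p)\le\frac{C_\kappa}{1-\eta/2}$$

for each $i$. Take $\tau$ small enough. ∎

The order $\sqrt\kappa$ is attained by a simple schedule, which trains with equal powers for a while and then favors the main task.

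**Theorem 4.5.** *There are absolute constants $c,C>0$ with the following property. For every sufficiently large $\kappa$, there are two quadratic losses on $\mathbb R^3$ satisfying Assumption 3.1, and an initial point, such that for every $\eta\in(0,1]$:*

1. *every fixed preference gives $\Gamma_1(\theta_\infty)\le C$;*
2. *a schedule that switches once, from $(\frac12,\frac12)$ to $(1-\kappa^{-2},\kappa^{-2})$, gives $\Gamma_1(\theta_\infty)\ge c\sqrt\kappa$.*

In the example, the main task's descent direction points at the minimizer of the auxiliary loss. With a fixed auxiliary power $p_2$, the path passes within $O(p_2)$ of that minimizer. The auxiliary task then uses up the remaining slack at a rate of order $p_2$, so training ends after a bounded distance for every $p_2$. The schedule first moves off this line, and then travels a distance of order $\sqrt\kappa$ along a flat direction. The proof is in Appendix A.2.

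## 5. Analysis of the Preference Map

When much of the gain is common to all tasks, (4) says little about the final trade-off. We now show that this trade-off can depend on $p$ in an arbitrary way, even when $\kappa$ is close to 1. We measure matrices in the operator norm and take $L=2$.

**Theorem 5.1.** *Let $K\ge2$, let $S\subset\Delta^\circ$ be compact, and let $0<\varepsilon\le1/4$. There is $\eta_0>0$ with the following property. For every continuous $\Phi:S\to\Delta$, there are a dimension $D$, quadratic losses on $\mathbb R^D\times\mathbb R^K$, and an initial point such that:*

1. *all Hessians are within $\varepsilon$ of the identity;*
2. *for each $\lambda\in\Delta$, the minimizer of $\ell_\lambda$ is $(0,\lambda)$, and $\ell_i(0,\lambda)=\frac12\|\lambda-e_i\|^2$;*
3. *for all $\eta\le\eta_0$ and $p\in S$,*
$$\|\theta_\infty(p)-(0,\Phi(p))\|\le\varepsilon .$$

The Pareto front is the same for every $\Phi$, and linear scalarization with weights $p$ always returns $(0,p)$. With $\Phi(p_1,p_2)=(p_2,p_1)$, the task holding 99% of the power ends near its worst Pareto point, while the task holding 1% is nearly solved. With constant $\Phi$, the preference has almost no effect.

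The theorem also applies to the outer objective. Suppose that the validation loss equals the main training loss. For continuous $F:S\to[0,1]$, the choice $\Phi=(1-\sqrt F)e_1+\sqrt Fe_2$ makes $p\mapsto\ell_1(\theta_\infty(p))$ uniformly close to $F$. The construction is efficient enough to give a hardness result.

**Theorem 5.2.** *Fix a rational $\varepsilon\in(0,1/4]$ and any $\eta\in(0,1]$. Consider inputs consisting of a rational initial point and rational quadratic losses whose Hessians are within $\varepsilon$ of the identity. Suppose that the auxiliary tasks share a minimizer $\theta_{\rm aux}$, at distance 2 from the main task's minimizer $\theta_{\rm main}$. It is NP-hard to distinguish between the following cases:*

1. *some $p\in\Delta^\circ$ has $\|\theta_\infty(p)-\theta_{\rm main}\|\le\varepsilon$;*
2. *every $p\in\Delta^\circ$ has $\|\theta_\infty(p)-\theta_{\rm aux}\|\le\varepsilon$.*

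Both theorems rest on one mechanism. Far from the Pareto set, the gradients are almost equal, and the update is close to gradient descent on $\ell_p$. During this phase, small differences between the Hessians make the direction of approach a prescribed polynomial in $p$. That direction then determines where the path meets the Pareto set. The proofs are in Appendices A.3–A.5.

## 6. Illustrative Examples

The following examples prove Proposition 4.2. In both, $\theta_0=0$, $L\ge1$ and $\ell_1(\theta)=\frac1{2R}\|\theta-Re\|^2$, where $e$ is a unit vector and $R$ is large. Thus $\Gamma_1(\theta)=e^\top\theta-\|\theta\|^2/(2R)$.

### 6.1 General Losses

Take $d=1$ and $e=1$. Let $\ell_2(\theta)=\frac12(\theta-1)^2$ for $\theta\le1$ and $\ell_2(\theta)=\frac1{2\kappa}(\theta-1)^2$ for $\theta\ge1$. The Pareto set is $[1,R]$. Since $\mu_t\le u_{2,t}=1-\theta_t$, every schedule converges to $1$.

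The point $y=1+\sqrt\kappa$ has $\Gamma_2(y)=0$, and $\Gamma_1(y)/\Gamma_1(1)\to1+\sqrt\kappa$ as $R\to\infty$. Letting $p_1\to1$ proves the claim. Since the limit does not depend on the preference, the constant $1+\sqrt\kappa$ is sharp in Theorem 4.4 as well.

### 6.2 Quadratic Losses

Take $e=(1,1)/\sqrt2$, $H=\operatorname{diag}(1,1/\kappa)$ and $\ell_2(\theta)=\frac12(\theta-e)^\top H(\theta-e)$. Near a point $re$ with $0\le r<1$ we have $g_1^\top g_2>0$, so $\|\alpha_2g_2\|^2\le\alpha_2u_2=p_2$. Hence $v\to-e$ as $\theta\to re$ and $p_2\to0$.

Define $r_t$ by $1-r_t=(1-\eta\,e^\top He/L)^t$. By induction, $\theta_{t+1}(p)\to r_{t+1}e$ as $p_2\to0$, whenever $r_t<1$. Since $r_t\to1$ and $\ell_2$ never increases, it follows that $\theta_\infty(p)\to e$.

The point

$$y=e+\sqrt{\frac{e^\top He}{e^\top H^{-1}e}}\;H^{-1}e$$

has $\Gamma_2(y)=0$ and $e^\top y=1+\frac{\kappa+1}{2\sqrt\kappa}$. Let $p_2\to0$ and then $R\to\infty$. ∎

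## 7. Limitations

We use exact gradients and, except in Remark 4.3, the step size (2). We do not analyze constant steps, mini-batches or Adam. The positive results require strong convexity and concern training losses. Section 6.1 shows that the dependence on $\kappa$ cannot be removed. Theorem 4.4 proves that a good preference exists but does not find it. The instances in Section 5 are worst-case constructions whose initial point is extremely far from the Pareto set, relative to the diameter of that set. They rule out general guarantees and need not describe typical networks.

## 8. Conclusion and Future Work

Bargaining over each update solves the bargaining problem over the trained model up to the sharp factor $1+\sqrt\kappa$. Changing the powers during training is worth a factor of order $\sqrt\kappa$ at best. Within these bounds, the preference can have an arbitrary effect on the final trade-off. It would be useful to find conditions on the initialization under which this effect is monotone, and an efficient way to find the preference in Theorem 4.4.

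## References

Champsaur, P. Neutrality of planning procedures in an economy with public goods. *Review of Economic Studies*, 43, 1976.

Cornet, B. Neutrality of planning procedures. *Journal of Mathematical Economics*, 11, 1983.

Debreu, G. Excess demand functions. *Journal of Mathematical Economics*, 1, 1974.

Gupta, K., Murthy, S., Karabag, M. O., Topcu, U., and Fridovich-Keil, D. Cooperative bargaining games without utilities: Mediated solutions from direction oracles. arXiv:2505.14817, 2025.

Hu, Z., Ho, K., and Yu, Y. A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452, 2026.

Kalai, E. Nonsymmetric Nash solutions and replications of 2-person bargaining. *International Journal of Game Theory*, 6, 1977.

Kelly, F. Charging and rate control for elastic traffic. *European Transactions on Telecommunications*, 8, 1997.

Mantel, R. On the characterization of aggregate excess demand. *Journal of Economic Theory*, 7, 1974.

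Motzkin, T. S. and Straus, E. G. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17, 1965.

Navon, A., Shamsian, A., Achituve, I., Maron, H., Kawaguchi, K., Chechik, G., and Fetaya, E. Multi-task learning as a bargaining game. In *ICML*, 2022.

O'Neill, B., Samet, D., Wiener, Z., and Winter, E. Bargaining with an agenda. *Games and Economic Behavior*, 48, 2004.

Shamsian, A., Navon, A., Glazer, N., Kawaguchi, K., Chechik, G., and Fetaya, E. Auxiliary learning as an asymmetric bargaining game. In *ICML*, 2023. arXiv:2301.13501.

Sonnenschein, H. Do Walras' identity and continuity characterize the class of community excess demand functions? *Journal of Economic Theory*, 6, 1973.

Valiant, L. G. Completeness classes in algebra. In *STOC*, 1979.

Zhao, J. Nash gradient aggregation as risk budgeting. arXiv:2611.35897, 2026.

## A. Proofs

### A.1 Proof of Lemma 3.2

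By smoothness, $\ell_i$ decreases by at least $\mu_tu_{i,t}-L\mu_t^2/2$. Since $L\mu_t\le\eta u_{i,t}$, this gives (3).

Let $\sigma(\theta)=\min_{\lambda\in\Delta}\|G\lambda\|$. This function is continuous and vanishes exactly at Pareto points. From $1=\|G\alpha\|\ge\sigma\alpha_i$ we get $u_i\ge p_i\sigma$. By (3), $\sum_t\mu_t^2<\infty$, so $\sigma(\theta_t)\to0$. The iterates are bounded and each loss converges. All accumulation points are therefore Pareto points with the same loss vector, so they coincide.

For every $\lambda\in\Delta$ we have $\min_iu_i\le(G\lambda)^\top v$, so $\mu\le\sigma/L$. The one-step map is thus continuous in $(\theta,p)$, including at Pareto points, and each $\theta_t(p)$ is continuous in $p$. Suppose that $\theta_\infty(p)$ minimizes $\ell_\lambda$. For every $t$, monotonicity of the losses gives

$$\limsup_{p'\to p}\ell_\lambda(\theta_\infty(p'))\le\ell_\lambda(\theta_t(p)).$$

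Letting $t\to\infty$ and using strong convexity, we get $\theta_\infty(p')\to\theta_\infty(p)$. ∎

### A.2 Proof of Theorem 4.5

Let $\kappa\ge100$, $L\ge1$, $e=(1,1,1)/\sqrt3$ and $H=\operatorname{diag}(1,\frac12,\frac1\kappa)$. Take

$$\ell_1(\theta)=\frac{\|\theta-\kappa^2e\|^2}{2\kappa^2},\qquad\ell_2(\theta)=\tfrac12\theta^\top H\theta,\qquad\theta_0=-e.$$

**Preliminaries.** Put $N(\theta)=\sqrt{\theta^\top H\theta}$ and $N_t=N(\theta_t)$. Then $\|g_2\|\le N\le\|\theta\|\le\sqrt\kappa N$. The sequence $N_t$ is nonincreasing, so we work in the convex set $\{N\le1\}$.

Let $n_i=-g_i/\|g_i\|$. Since $-g_1=e-\theta/\kappa^2$, we have $\big|\|g_1\|-1\big|\le10^{-3}$ and $\|n_1-e\|\le1/\kappa$. With $a_i=\alpha_i\|g_i\|$, $b_i=u_i/\|g_i\|$ and $\chi=n_1^\top n_2$,

$$-v=a_1n_1+a_2n_2,\qquad a_ib_i=p_i,\qquad b_2=\chi a_1+a_2.$$

Inequality (3) for the auxiliary task gives

$$N_t-N_{t+1}\ge\frac{\ell_2(\theta_t)-\ell_2(\theta_{t+1})}{N_t}\ge\frac{\mu_tb_2\|g_2\|}{2N_t}. \tag{7}$$

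Write $\theta=(x,z)\in\mathbb R^2\times\mathbb R$, and call $\theta$ *transverse* if $\|x\|>|z|/\sqrt\kappa$. At such a point, $N\le\sqrt2\|x\|$ and $\|g_2\|\ge\|x\|/2$. The third coordinate of $n_2$ is then at most $2/\sqrt\kappa\le0.2$ in absolute value, while that of $n_1$ is at least $0.56$. Hence $\sqrt{1-\chi^2}=\|n_1-\chi n_2\|\ge1/3$, and the point is not a Pareto point. Since $1=\|v\|\ge a_i\sqrt{1-\chi^2}$, we obtain

$$\|g_2\|/N\ge1/3\quad\text{and}\quad b_i\ge p_i/3\qquad\text{at transverse points.} \tag{8}$$

At every other point,

$$N^2\le2\|\theta\|^2/\kappa. \tag{9}$$

**Fixed preferences.** Since $\|g_1\|\le2$, it suffices to bound $\|\theta_\infty\|$ by an absolute constant. Write $\theta=-re+\theta^\perp$ with $\theta^\perp\perp e$, and let

$$\mathcal C=\{r>0,\ \|\theta^\perp\|\le r/4\}.$$

We have $e^\top He\ge1/2$ and $\|He\|\le0.65$. Thus in $\mathcal C$,

$$g_1^\top g_2\ge-e^\top H\theta\ge r/4,\qquad r/4\le\|g_2\|\le0.9r,\qquad N\le5r/4.$$

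It follows that $\chi\ge1/4$ and $b_2\ge(a_1+a_2)/4\ge1/4$, so $a_2\le4p_2$. By (7), $\mu_t\le40(N_t-N_{t+1})$. The steps that start in $\mathcal C$ therefore have total length at most 40. If the iterates never leave $\mathcal C$, we are done.

Otherwise, let $T$ be the first time outside $\mathcal C$. The component of $n_1$ orthogonal to $e$ is $-\theta^\perp/(\kappa^2\|g_1\|)$. In $\mathcal C$ we have $a_1\le1$ and $\mu_t\le\|g_1\|$, so this component only shrinks $\theta^\perp$. Hence $\|\theta^\perp_{t+1}\|\le\|\theta_t^\perp\|+4p_2\mu_t$ for $t<T$, and $\|\theta_T^\perp\|\le160p_2$.

Also $r_T>0$, because $\mu_t\le\|g_2\|\le0.9r_t$ in $\mathcal C$. Leaving $\mathcal C$ therefore forces $r_T<4\|\theta_T^\perp\|$, and so

$$N_T\le\|\theta_T\|\le800p_2.$$

By (7) and (8), a step from a transverse point has $\mu_t\le18(N_t-N_{t+1})/p_2$. From time $T$ on, such steps have total length at most $18\cdot800$. Put $M=19\cdot800$. If all iterates from time $T$ on are transverse, then $\|\theta_\infty\|\le M$. If not, the first non-transverse one, $\theta_t$, has norm at most $M$. Then (9) gives $\|\theta_\infty\|\le\sqrt\kappa N_t\le\sqrt2M$. This proves part 1.

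**Before the switch.** Let $\psi(\theta)=x_1-x_2$. Then $\psi(e)=0$ and $\psi^2\le3N^2$. For $p=(\frac12,\frac12)$ we have $-v=(n_1+n_2)/\|n_1+n_2\|$. At $\theta_0$ we have $n_1=e$ and $n_2=He/\|He\|$, so $\psi(-v)\ge1/5$.

Near $\theta_0$, the maps $n_i$ are Lipschitz uniformly in $\kappa$. Hence there is an absolute constant $\rho\in(0,1/10)$ such that $\psi(-v)\ge1/10$ on the closed ball of radius $\rho$ about $\theta_0$. This ball lies in $\mathcal C$ and so contains no Pareto point. The path length therefore reaches $\rho$ at a first finite time $T$. At that time $\psi(\theta_T)\ge\rho/10$ and $\|\theta_T\|\le3$. We now switch to $p_2=\kappa^{-2}$.

**After the switch.** Define

$$V(\theta)=\min_{s\ge0}N(\theta+se)^2.$$

Then $\psi^2/3\le V\le N^2$, so $V(\theta_T)\ge2c_0$ with $c_0=\rho^2/600$. The function $V$ is convex and differentiable. If $s^*$ is the minimizing $s$, then $\nabla V=2H(\theta+s^*e)$, which has norm at most 2. We claim that

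$$\nabla V^\top v\le4/\kappa. \tag{10}$$

Note first that $\chi>0$ implies $a_1\le1$ and $a_2^2\le a_2b_2=\kappa^{-2}$. There are two cases.

- If $e^\top H\theta<0$, then $s^*>0$ and $\nabla V\perp e$. Also $\chi>0$. Thus $|\nabla V^\top v|\le2(a_1\|n_1-e\|+a_2)\le4/\kappa$.
- If $e^\top H\theta\ge0$, then $\nabla V=2g_2$, so $\nabla V^\top v\le2b_2$. Here $e^\top n_2\le0$, so $\chi\le1/\kappa$. If $\chi>0$, then $b_2=\chi a_1+a_2\le2/\kappa$. If $\chi\le0$, then $b_2\le a_2$, so $b_2^2\le\kappa^{-2}$.

This proves (10). By convexity, $V(\theta_{t+1})\ge V(\theta_t)-4\mu_t/\kappa$ for $t\ge T$.

Now let $\kappa\ge9/c_0^2$. Consider an iterate, or the limit, that is reached within path length $c_0\sqrt\kappa$ after time $T$. It satisfies $N^2\ge V\ge c_0$ and $\|\theta\|\le2c_0\sqrt\kappa$. Since $8c_0^2<c_0$, it violates (9) and must be transverse.

The limit is a Pareto point, so it is not transverse. Consequently, the steps from time $T$ on that start at transverse points have total length at least $c_0\sqrt\kappa$. Each has $u_1\ge1/4$ by (8). Inequality (3) now gives $\Gamma_1(\theta_\infty)\ge c_0\sqrt\kappa/8$. ∎

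### A.3 Prescribing the Direction of Approach

**Lemma A.1.** *Let $c_1,\dots,c_K\in\mathbb R^m$ have norm at most 1. Let $P:\mathbb R^K\to\mathbb R^m$ be a homogeneous polynomial map of degree $n\ge1$, and let $0<\delta\le1/4$. There are quadratic losses in $\theta=(s,x,z)\in\mathbb R\times\mathbb R^N\times\mathbb R^m$, and an initial point, with the following properties.*

*(i) All Hessians are within $\delta$ of $I$. Moreover $\partial_s\ell_i=s$ and $\ell_i(0,0,z)=\frac12\|z-c_i\|^2$, and $\ell_\lambda$ is minimized at $(0,0,c_\lambda)$.*

*Run (2) with $L=2$, any $\eta\in(0,1]$ and any fixed $p\in\Delta^\circ$. Put $w_t=\alpha_t/\|\alpha_t\|_1$, $\varrho_t=1/s_t$ and $\zeta_t=z_t/s_t$.*

*(ii) We have $0<\varrho_0<\delta$, $\varrho_t<\varrho_{t+1}\le(1+\eta)\varrho_t$ and $\varrho_t\to\infty$.*

*(iii) Whenever $\delta\le\varrho_t\le1/\delta$,*

$$\|x_t\|\le\delta s_t,\qquad\|\varrho_tg_{i,t}-(1,0,\zeta_t-\varrho_tc_i)\|\le\delta, \tag{11}$$

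$$\Big\|\zeta_t-P(p)-\sum_{r<t}(\varrho_{r+1}-\varrho_r)\,c_{w_r}\Big\|\le\delta. \tag{12}$$

*Proof.* All constants hidden in $O(\cdot)$ are absolute.

*Step 1: representing the polynomial.* Write $P(p)=\sum_\omega W_\omega\,p_{\omega_1}\cdots p_{\omega_n}$, where the sum runs over words $\omega\in[K]^n$. Index the coordinates of $x$ by the words of length at most $n$, including the empty word $\emptyset$. Let $W$ be the matrix with column $W_\omega$ at each word of length $n$ and zero columns elsewhere.

Let $U_i$ send $e_\omega$ to $e_{\omega i}$ if $|\omega|<n$, and to zero otherwise. Put $M_i=U_i+U_i^\top$, so that $\|M_i\|\le2$. For $0<\gamma\le1/4$, set

$$H_i=I-\gamma M_i,\qquad B=\gamma^{-n}W.$$

Then $\frac12I\preceq H_i\preceq\frac32I$. For $j\le n$, the vector $M_p^je_\emptyset$ is supported on words of length at most $j$. Its entry at a word $\omega$ of length $j$ is $p_{\omega_1}\cdots p_{\omega_j}$. The Neumann series therefore gives

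$$\|BH_p^{-1}e_\emptyset-P(p)\|\le\|W\|\sum_{j>n}\gamma^{j-n}2^j\le2^{n+2}\gamma\|W\|\le\delta/2, \tag{13}$$

where we choose $\gamma$ so that the last inequality holds.

*Step 2: the losses.* Fix $\Lambda\ge\max(\|B\|,1/\delta)$. Let $\nu$ be the reciprocal of an integer, with $\nu\Lambda^4$ below a sufficiently small absolute constant. Define

$$\ell_i=\tfrac12s^2+\tfrac12x^\top(I+\nu H_i)x+\tfrac12\|z-c_i\|^2-\nu^2(z-c_i)^\top Bx,$$

$$s_0=2^{1/\nu^2},\qquad x_0=s_0e_\emptyset/\nu,\qquad z_0=0.$$

The Hessian $Q_i$ satisfies $\|Q_i-I\|\le2\nu$, and $g_i=Q_i(\theta-(0,0,c_i))$. Also,

$$\nabla\ell_\lambda(0,0,z)=\big(0,\,-\nu^2B^\top(z-c_\lambda),\,z-c_\lambda\big).$$

This proves (i).

The update is $\theta_{t+1}=\theta_t-\tau_t\nabla\ell_{w_t}(\theta_t)$, where

$$0<\tau_t=\mu_t\|\alpha_t\|_1\le\frac\eta2\sum_i\alpha_{i,t}u_{i,t}=\frac\eta2.$$

Thus $s_{t+1}=(1-\tau_t)s_t>0$, so no iterate is a Pareto point. By Lemma 3.2, $s_t\to0$.

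Put $h_t=\tau_t/(1-\tau_t)\le\eta$, $k_t=\nu h_t$ and $\xi_t=\nu x_t/s_t$. Then $\varrho_{t+1}=(1+h_t)\varrho_t$, which proves (ii). Dividing the updates of $x$ and $z$ by $s_{t+1}$ gives

$$\xi_{t+1}=\xi_t-k_tH_{w_t}\xi_t+k_t\nu^2B^\top(\zeta_t-\varrho_tc_{w_t}),\qquad\xi_0=e_\emptyset, \tag{14}$$

$$\zeta_{t+1}=\zeta_t+(\varrho_{t+1}-\varrho_t)c_{w_t}+k_tB\xi_t,\qquad\zeta_0=0. \tag{15}$$

*Step 3: bounds on the trajectory.* Let $T_0$ be the first time with $\varrho_t\ge\nu$, and let $T_1$ be the last time with $\varrho_t\le1/\delta$. Every time considered in (iii) lies in $[T_0,T_1]$. Since $h/2\le\ln(1+h)\le h$ on $[0,1]$, the choice of $s_0$ gives

$$\sum_{r<T_0}k_r\ge\nu\ln(\nu s_0)\ge\frac1{2\nu},\qquad\sum_{r<T_1}k_r\le2\nu\ln(s_0/\delta)\le\frac2\nu.$$

Let $\pi_t=\prod_{r<t}(1-k_r/2)$. Then $k_r\pi_r=2(\pi_r-\pi_{r+1})$ and $\pi_{T_0}\le e^{-1/(4\nu)}\le\nu^2$.

We prove by induction that $\|\zeta_t\|\le4\Lambda$ for $t\le T_1$. Suppose that this holds before time $t$. For $r<t$, (14) gives

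$$\|\xi_{r+1}\|\le(1-k_r/2)\|\xi_r\|+5k_r\nu^2\Lambda^2.$$

Hence, for all $r,r_0\le t$,

$$\|\xi_r\|\le\pi_r+10\nu^2\Lambda^2,\qquad\sum_{r_0\le j<t}k_j\|\xi_j\|\le2\pi_{r_0}+20\nu\Lambda^2. \tag{16}$$

By (15), $\|\zeta_t\|\le\varrho_t+\Lambda(2+20\nu\Lambda^2)\le4\Lambda$. This completes the induction.

For $T_0\le t\le T_1$, (16) gives $\|x_t\|/s_t\le11\nu\Lambda^2$. Since $\varrho_tg_{i,t}=Q_i(1,x_t/s_t,\zeta_t-\varrho_tc_i)$, this vector is within $O(\nu\Lambda^2)$ of $(1,0,\zeta_t-\varrho_tc_i)$. This proves (11).

*Step 4: the accumulated displacement.* For $r<T_0$ we have $\|\theta_r\|>1/\nu$. Every $g_{i,r}$, and hence every convex combination of these gradients, is then within $4\nu\|\theta_r\|$ of $\theta_r$. Therefore $u_{i,r}=(1+O(\nu))\|\theta_r\|$. Since $w_{i,r}\propto p_i/u_{i,r}$, we get $\|w_r-p\|_1=O(\nu)$, uniformly in $p$.

Fix $t\in[T_0,T_1]$. Using this estimate before $T_0$, and (16) with $r_0=T_0$ afterwards, we obtain

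$$\sum_{r<t}k_r\|H_{w_r}-H_p\|\,\|\xi_r\|=O(\nu\Lambda^2).$$

Put $X=\sum_{r<t}k_r\xi_r$ and sum (14) over $r<t$. The last terms in (14) contribute at most $10\nu\Lambda^2$ in total, and $\|\xi_t\|\le11\nu^2\Lambda^2$. Hence $H_pX=e_\emptyset+O(\nu\Lambda^2)$, and so

$$BX=BH_p^{-1}e_\emptyset+O(\nu\Lambda^3).$$

The error is at most $\delta/2$ by the choice of $\nu$. Summing (15) and using (13) gives (12). ∎

We will also use the following fact. Suppose that all Hessians are within $1/4$ of $I$, and let $\theta^\lambda$ minimize $\ell_\lambda$. Since $\ell_\lambda$ never increases,

$$\|\theta_\infty-\theta^\lambda\|\le2\|\theta_t-\theta^\lambda\|\quad\text{for every }t. \tag{17}$$

### A.4 Proof of Theorem 5.1

We find the required direction of approach by running the dynamics for identity Hessians backwards from the target.

Let $f(p,\varrho,\zeta)\in\Delta$ be the solution of (1), normalized to sum to one, for the vectors $(1,\zeta-\varrho e_i)$, $i\in[K]$. Their convex hull never contains zero. Thus $f$ is bounded and locally Lipschitz on $\Delta^\circ\times\mathbb R\times\mathbb R^K$.

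Put $\varrho_*=8/\varepsilon$. For $p\in S$, let $Z_p$ be the solution on $[0,2\varrho_*]$ of

$$Z_p'(\varrho)=f(p,\varrho,Z_p(\varrho)),\qquad Z_p(\varrho_*)=\varrho_*\Phi(p).$$

It is 1-Lipschitz in $\varrho$, bounded by $2\varrho_*$, and continuous in $p$.

Let $\delta\le\varepsilon/16$, to be fixed below. By the Stone–Weierstrass theorem, some polynomial map $P$ satisfies $\|P(p)-Z_p(0)\|\le\delta$ on $S$. We make $P$ homogeneous by multiplying its terms by powers of $\sum_ip_i$. Apply Lemma A.1 with $m=K$ and $c_i=e_i$. Parts 1 and 2 of the theorem follow from (i).

Fix $p\in S$. Let $t_0$ and $T$ be the first times with $\varrho_t\ge\delta$ and $\varrho_t\ge\varrho_*$, respectively. Then $\varrho_{t_0}\le2\delta$ and $\varrho_T\le(1+\eta)\varrho_*\le1/\delta$. Hence (11) and (12) hold on $[t_0,T]$, and they give $\|\zeta_t\|\le5\varrho_*$ there.

The Gram matrices of the vectors $\varrho_tg_{i,t}$ and of the vectors $(1,Z_p(\varrho)-\varrho e_i)$ all lie in the compact set

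$$\{\mathbf 1\mathbf 1^\top+Y:\ Y\succeq0,\ Y_{ii}\le64\varrho_*^2\}.$$

On this set, the normalized solution of (1) is Lipschitz, uniformly in $p\in S$. It does not change when all gradients are multiplied by $\varrho_t$.

Write $E_t=\|\zeta_t-Z_p(\varrho_t)\|$. By (11), there is a constant $A$, depending only on $K$, $S$ and $\varepsilon$, such that

$$\|w_t-Z_p'(\varrho)\|\le A(E_t+\delta+\eta)\qquad\text{for }t_0\le t<T,\ \varrho\in[\varrho_t,\varrho_{t+1}].$$

Compare (12) with $Z_p(\varrho_t)=Z_p(0)+\int_0^{\varrho_t}Z_p'$. The parts of the sum and the integral before $t_0$ contribute at most $2\varrho_{t_0}\le4\delta$. Thus

$$E_t\le6\delta+A\sum_{t_0\le r<t}(\varrho_{r+1}-\varrho_r)(E_r+\delta+\eta).$$

The discrete Grönwall inequality gives $E_T\le(7\delta+\eta)e^{2A\varrho_*}$. Choose $\delta$ and $\eta_0$, independently of $\Phi$, so that $E_T+2\eta\le\varepsilon/4$ for all $\eta\le\eta_0$. Then

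$$\|z_T-\Phi(p)\|\le\frac{E_T+2(\varrho_T-\varrho_*)}{\varrho_T}\le\frac\varepsilon4,\qquad s_T+\|x_T\|\le\frac2{\varrho_*}=\frac\varepsilon4.$$

Part 3 follows from (17) with $\lambda=\Phi(p)$. ∎

### A.5 Proof of Theorem 5.2

We reduce from CLIQUE. Let $J$ be the adjacency matrix of a graph on $[K]$, and let $2\le k\le K$. The Motzkin–Straus theorem states that $\max_{p\in\Delta}p^\top Jp=1-1/\omega$, where $\omega$ is the clique number.

Let $\beta$ be the midpoint of $1-\frac1{k-1}$ and $1-\frac1k$. Set

$$\varepsilon'=\frac\varepsilon{24},\qquad M=\frac{8K^2}{\varepsilon'},\qquad\delta=\frac{\varepsilon'}{4M},\qquad P(p)=M\Big(p^\top Jp-\beta\big(\textstyle\sum_ip_i\big)^2\Big).$$

Then $|P|\le M$ on $\Delta$. If the graph has a $k$-clique, then $\max_\Delta P\ge4/\varepsilon'$, so $P(p)\ge3/\varepsilon'$ for some $p\in\Delta^\circ$. Otherwise $P\le-3/\varepsilon'$ on all of $\Delta$.

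Apply Lemma A.1 with $m=1$, $c_1=1$ and $c_2=\dots=c_K=-1$. Then $\theta_{\rm main}=(0,0,1)$ and $\theta_{\rm aux}=(0,0,-1)$. Here $N=1+K+K^2$, and $1/\gamma$, $\Lambda$ and $1/\nu$ can be taken to be integers of size polynomial in $K$. The number $s_0$ has $O(1/\nu^2)$ bits. The instance can therefore be written down in polynomial time.

Call the set of times with $\delta\le\varrho_t\le1/\delta$ the *window*. In the window, (12) gives

$$|z_t-P(p)s_t|\le1+\delta s_t.$$

Suppose that $P(p)\ge3/\varepsilon'$. At any time in the window with $s_t\ge\varepsilon'$, we have $z_t\ge2-\delta\varepsilon'>1+\varepsilon'$. This includes the first time in the window. At the last time in the window, $s_t\le2\delta$, so $z_t\le1+2\delta(M+\delta)\le1+\varepsilon'$.

Let $t+1$ be the first time in the window with $z_{t+1}\le1+\varepsilon'$. Then $t$ is also in the window, and $s_{t+1}<\varepsilon'$. Hence

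$$s_t<2\varepsilon',\qquad\|x_t\|\le\varepsilon',\qquad 0<z_t-1\le\varepsilon'+\mu_t.$$

Put $D=\|\theta_t-\theta_{\rm main}\|$. Since $\mu_t\le\|g_{1,t}\|/2\le2D/3$, we get $D\le4\varepsilon'+2D/3$, that is, $D\le12\varepsilon'$. By (17), $\|\theta_\infty(p)-\theta_{\rm main}\|\le\varepsilon$.

If $P(p)\le-3/\varepsilon'$, the same argument applied to $-z$ and $\ell_2$ gives $\|\theta_\infty(p)-\theta_{\rm aux}\|\le\varepsilon$. Thus case 1 holds if the graph has a $k$-clique, and case 2 holds if it does not. ∎
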